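# The projection algorithm for inverse quasi-variational inequalities beyond strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection algorithm for an inverse quasi-variational inequality in $\mathbb R^d$ with operator $f$ and a constraint mapping $\Phi$ whose values may change shape. Suppose that a solution exists and that, for some $\tau>0$, the mapping $x\mapsto x-\tau(f(x)-\Phi(x))$ is nonexpansive for the uniform distance between projections. We prove convergence for every projection parameter $\lambda>0$, under a step size condition that is sharp when $\lambda\tau\le1$. For steps bounded away from the ends of the admissible interval, convergence is linear, uniformly on bounded sets, exactly when an error bound holds. If the mapping is a contraction, the rate is explicit. For Lipschitz data with no monotonicity, we prove that global linear convergence to a given solution, uniformly for large $\lambda$ and steps at most $1/\lambda$, is equivalent to global exponential stability of a differential inclusion. We apply the results to road pricing and market control models with cocoercive responses.

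**Keywords:** inverse quasi-variational inequality; projection algorithm; linear convergence; gap function; network equilibrium control

**Mathematics Subject Classifications:** 47J20; 49J40; 65K15

## 1. Introduction

Equip $\mathbb R^d$ with its usual inner product and norm, and let $f:\mathbb R^d\to\mathbb R^d$. An inverse variational inequality describes a regulator who chooses prices $x$ to keep the response $f(x)$ in a target set [1]. When the target depends on the prices, one obtains the inverse quasi-variational inequality problem (IQVIP) [2]: find $x^*$ with

$$f(x^*)\in\Phi(x^*),\qquad \langle x^*,y-f(x^*)\rangle\ge0\quad\forall y\in\Phi(x^*).\tag{1}$$

The values of $\Phi$ are always assumed nonempty, closed and convex, and $S$ denotes the solution set.

For $\lambda>0$, the solutions are the zeros of the residual $R$ below. Dey and Reich [3] discretized the system $\dot x=-\alpha(t)R(x)$ to obtain the projection algorithm

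$$x_{n+1}=x_n-\alpha_nR(x_n),\qquad R(x)=f(x)-P_{\Phi(x)}(f(x)-\lambda x).\tag{2}$$

They proved linear convergence for moving sets $\Phi(x)=g(x)+\Omega$. Trinh and Vuong [4, Theorem 3.1] extended this to mappings satisfying

$$\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le\kappa\|x-y\|\quad\forall x,y,z.\tag{3}$$

Their theorem requires $f$ to be $L$-Lipschitz and $\gamma$-strongly monotone, together with

$$\begin{gathered}\eta:=\gamma-\kappa-\tfrac12-\tfrac12(L^2-2\gamma\lambda+\lambda^2)>0,\qquad \sqrt{L^2-2\gamma\lambda+\lambda^2}+\kappa<\lambda,\\ 0<M<\alpha_n<N,\qquad N^2/M<2\eta/(2L+\kappa+\lambda)^2.\end{gathered}\tag{4}$$

These conditions force $\kappa<\gamma$ and $L<\gamma+1$, and they exclude both small and large $\lambda$.

Later work has similar restrictions. The inertial method of Hai, Trinh and Vuong [5] retains the first line of (4). Nam [6] assumes strong monotonicity and calmness only at the solution, but needs $\sqrt{L^2-2\gamma\lambda+\lambda^2}+\kappa<\gamma$. Smith and Jalilzadeh [7] impose monotonicity conditions on $R$ itself. Cocoercive operators are treated in [8] for a fixed set.

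Our first aim is a convergence theorem valid for every $\lambda>0$. For nonempty closed convex sets put

$$\mathsf D(Z,Z')=\sup_z\|P_Z(z)-P_{Z'}(z)\|,$$

and write $\Psi(x)=f(x)-\Phi(x)$. We replace the separate assumptions on $f$ and $\Phi$ by one joint assumption: for some $\tau>0$ and $q\in(0,1]$,

$$\mathsf D\big(x-\tau\Psi(x),\,y-\tau\Psi(y)\big)\le q\|x-y\|\quad\forall x,y.\tag{5}$$

This holds under the hypotheses of [4]. It also allows operators that are not strongly monotone, arbitrarily large $\kappa$, and multiple solutions. Theorems 3.1 and 3.2 give convergence and linear rates for solvable problems satisfying (5). In the setting of [4] with a constant step, they replace all of (4) by

$$\kappa<\gamma,\qquad \alpha\lambda\le1,\qquad \alpha<\frac{2(\gamma-\kappa)}{L^2-\kappa^2},$$

and the last bound is best possible.

Our second aim is to dispense with monotonicity. Assuming only (3) and Lipschitz continuity of $f$, Theorem 3.3 characterizes global linear convergence to a given solution, uniformly for large $\lambda$ and $\alpha_n\le1/\lambda$.

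For a moving set, (2) is a relaxed forward–backward method with step $1/\lambda$ and relaxation $\alpha_n\lambda$. The results of Giselsson [9] and of Bartz, Dao and Phan [10] then cover $\lambda\tau>1/2$ and $\alpha\lambda<2-1/(\lambda\tau)$. This reduction is unavailable for the general mappings considered here, because the backward operator changes with the iterate.

Our proofs adapt several known ideas. That a regularized gap function decreases along the projection direction, whatever the regularization parameter, goes back to Fukushima [11] and, for equilibrium problems, to Mastroeni [12]. The use of error bounds follows Luo and Tseng [13]. Theorem 3.3 adapts the classical smoothing and approximation arguments for monotone evolution equations [14,15].

Section 2 expresses (5) through support functions. Section 3 contains the convergence theorems, and Section 4 treats the two applications proposed in [4].

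## 2. Preliminaries

A mapping $f$ is *$\beta$-cocoercive*, with $\beta>0$, if $\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2$ for all $x,y$. Equivalently, $f-I/(2\beta)$ is $1/(2\beta)$-Lipschitz.

Let $\sigma_Z(u)=\sup_{z\in Z}\langle z,u\rangle$ be the support function of a nonempty closed convex set $Z$. Recall that

$$\partial\sigma_Z(u)=\{r\in Z:\langle r,u\rangle=\sigma_Z(u)\},\qquad r=P_Z(z)\iff r\in\partial\sigma_Z(z-r).$$

We abbreviate $\sigma_x=\sigma_{\Psi(x)}$. Since $P_{b-Z}(z)=b-P_Z(b-z)$,

$$R(x)=P_{\Psi(x)}(\lambda x)\in\partial\sigma_x\big(x-R(x)/\lambda\big).\tag{6}$$

In particular, $\sigma_{x^*}\ge0=\sigma_{x^*}(x^*)$ for $x^*\in S$.

For bounded sets, the connection between projections and the Pliś (or Demyanov) metric is known; see Balashov [16]. We prove the form we need, which allows unbounded sets.

**Lemma 2.1.** *Let $\delta\ge0$. Then $\mathsf D(Z,Z')\le\delta$ if and only if*

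$$\sigma_Z(u)+\sigma_{Z'}(v)\le\sigma_{Z'}(u)+\sigma_Z(v)+\delta\|u-v\|\quad\forall u,v.\tag{7}$$

*In that case $\sigma_Z$ and $\sigma_{Z'}$ have the same domain.*

**Proof.** For $t>0$, the convex function

$$\varphi_{Z,t}(u)=\max_{z\in Z}\{\langle z,u\rangle-\|z\|^2/(2t)\}$$

has gradient $P_Z(tu)$ and increases to $\sigma_Z(u)$ as $t\to\infty$. If $\mathsf D(Z,Z')\le\delta$, then $\varphi_{Z,t}-\varphi_{Z',t}$ is $\delta$-Lipschitz, and (7) follows in the limit. Taking $u=0$ or $v=0$ shows that the domains agree.

Conversely, let $r=P_Z(z)$ and $r'=P_{Z'}(z)$. With $u=z-r'$ and $v=z-r$, inequality (7) gives

$$\langle r,u\rangle+\langle r',v\rangle\le\langle r',u\rangle+\langle r,v\rangle+\delta\|r-r'\|.$$

This says $\|r-r'\|^2\le\delta\|r-r'\|$. ∎

Clearly $\mathsf D(tZ,tZ')=|t|\mathsf D(Z,Z')$ for $t\ne0$. A translation adds a linear function to $\sigma_Z$, so the lemma yields

$$\mathsf D(a+tZ,b+tZ')\le\|a-b\|+|t|\,\mathsf D(Z,Z').\tag{8}$$

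Under (5), the mapping $x\mapsto\Psi(x)-x/\tau$ is $q/\tau$-Lipschitz for $\mathsf D$. Hence all $\sigma_x$ have a common convex domain $K$, and for $u,v\in K$,

$$\Big|\sigma_x(u)-\sigma_x(v)-\sigma_y(u)+\sigma_y(v)-\tfrac1\tau\langle x-y,u-v\rangle\Big|\le\tfrac q\tau\|x-y\|\|u-v\|.\tag{9}$$

Moreover $\mathsf D(\Psi(x),\Psi(y))\le2\|x-y\|/\tau$. Thus $R$ is $c\lambda$-Lipschitz, where

$$c:=1+\frac2{\lambda\tau}.$$

**Lemma 2.2.** *(a) Let $f$ be $L$-Lipschitz and $\gamma$-strongly monotone, and let (3) hold with $0<\kappa<\gamma$. Put*

$$\tau^*=\frac{2(\gamma-\kappa)}{L^2-\kappa^2},\qquad q(t)=\sqrt{1-2\gamma t+L^2t^2}+\kappa t.$$

*For $t>0$, we have $q(t)<1$ exactly when $t<\tau^*$. Condition (5) holds for every $\tau\in(0,\tau^*]$, with $q=q(\tau)$.*

*(b) Let $f$ be $\beta$-cocoercive and $\Phi(x)=-\prod_i[a_i(x_i),b_i(x_i)]$, where $a_i\le b_i$ are nondecreasing and $\kappa$-Lipschitz, with $\kappa\ge0$ arbitrary. Then (5) holds with $q=1$ and $\tau=2/(\kappa+1/\beta)$.*

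**Proof.** (a) The mapping $I-\tau f$ is $\sqrt{1-2\gamma\tau+L^2\tau^2}$-Lipschitz, so (8) gives the constant $q(\tau)$. We have $\kappa\tau^*\le2\kappa/(L+\kappa)<1$. Comparing the radicand with $(1-\kappa t)^2$ shows that $q(t)<1$ exactly when $t<\tau^*$, and that $q(\tau^*)=1$.

(b) We have

$$\Psi(x)-\frac x\tau=\Big(f(x)-\frac x{2\beta}\Big)+\prod_i\Big[a_i(x_i)-\frac{\kappa x_i}2,\ b_i(x_i)-\frac{\kappa x_i}2\Big].$$

The endpoints are $\kappa/2$-Lipschitz. Projection onto a box acts coordinatewise, so the box is $\kappa/2$-Lipschitz for $\mathsf D$. By (8), the sum has constant $1/(2\beta)+\kappa/2=1/\tau$. ∎

We also use two published results.

**Theorem 2.1** (Robinson [17]). *If $R$ is piecewise affine with finitely many polyhedral pieces and $S=R^{-1}(0)\ne\emptyset$, then there are $b,\varepsilon>0$ such that $\operatorname{dist}(x,S)\le b\|R(x)\|$ whenever $\|R(x)\|\le\varepsilon$.*

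**Theorem 2.2** ([14, Chapter III], [15, Chapter 4]). *Let $\mathcal A+\ell I$ be maximal monotone, with $\ell\ge0$, and let $a\in\mathcal A(\xi_0)$. There is a unique locally Lipschitz $\xi:[0,\infty)\to\mathbb R^d$ with $\xi(0)=\xi_0$ and $\dot\xi\in-\mathcal A(\xi)$ almost everywhere. It satisfies $\|\dot\xi(t)\|\le e^{\ell t}\|a\|$ almost everywhere.*

## 3. Linear convergence analysis

For a sequence generated by (2), put

$$r_n=R(x_n),\qquad w_n=x_n-r_n/\lambda,\qquad G_n(u)=\sigma_{x_n}(u)-\langle r_n,u\rangle.$$

By (6), $G_n$ is convex and $G_n\ge0=G_n(w_n)$.

For small $\lambda$, the distance to the solution need not decrease. For instance, $f(u,v)=(u+v,v-u)$ and $\Phi\equiv\{0\}\times\mathbb R$ give $R(u,v)=(u+v,\lambda v)$. Then $\langle R(x),x\rangle<0$ at $x=(-1,2)$ if $\lambda<1/4$. We control such increases by a gap function.

Since $G_n(x_n)$ may be infinite, we evaluate $G_n$ at a corrected point. When all $\alpha_n\le1/\lambda$, define

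$$\theta_n=1-\alpha_n\lambda,\qquad \pi_n=\prod_{k<n}\theta_k,\qquad y_n=x_n-\pi_nr_0/\lambda.$$

Then $y_0=w_0$ and $y_{n+1}=\theta_ny_n+(1-\theta_n)w_n$, so $y_n\in K$ under (5). Set

$$B_n=G_n(y_n),\qquad v_n=\lambda(y_n-w_n)=r_n-\pi_nr_0,\qquad V_n=2\lambda B_n+\|v_n\|^2.$$

Note that $V_0=0$.

**Lemma 3.1.** *Assume (5) and $0<\alpha_n\le\min\{\tau,1/\lambda\}$. Put $q_n=1-(1-q)\alpha_n/\tau$ and $\varepsilon_n=c(\pi_n-\pi_{n+1})\|r_0\|$. Then*

$$V_{n+1}\le2\lambda\theta_nB_n+(q_n\|v_n\|+\varepsilon_n)^2,\tag{10}$$

$$2\lambda^2\sum_{n\ge0}\alpha_nB_n\le c^2\|r_0\|^2.\tag{11}$$

**Proof.** Let $s=\alpha_n/\tau$. Convexity and nonnegativity of $G_n$ give $G_n(y_{n+1})-G_n(w_{n+1})\le\theta_nB_n$. Also $B_{n+1}=G_{n+1}(y_{n+1})-G_{n+1}(w_{n+1})$. Applying (9) with $(x,y,u,v)=(x_{n+1},x_n,y_{n+1},w_{n+1})$, we obtain

$$\lambda B_{n+1}\le\lambda\theta_nB_n+\langle(1-s)r_n-r_{n+1},v_{n+1}\rangle+sq\|r_n\|\|v_{n+1}\|.$$

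Write the last term as $s\langle p,v_{n+1}\rangle$ with $\|p\|\le q\|r_n\|$. Substituting $r_k=v_k+\pi_kr_0$ gives

$$\lambda B_{n+1}+\|v_{n+1}\|^2\le\lambda\theta_nB_n+\langle h,v_{n+1}\rangle,$$

where $h=(1-s)v_n+sp+(\alpha_n\lambda-s)\pi_nr_0$. Hence $V_{n+1}\le2\lambda\theta_nB_n+\|h\|^2$. Since

$$\|h\|\le(1-s+sq)\|v_n\|+(2s+\alpha_n\lambda)\pi_n\|r_0\|=q_n\|v_n\|+\varepsilon_n,$$

inequality (10) follows.

Let $U_n=V_n+2\lambda^2\sum_{k<n}\alpha_kB_k$. By (10) and $q_n\le1$,

$$U_{n+1}\le U_n+2\varepsilon_n\|v_n\|+\varepsilon_n^2\le(\sqrt{U_n}+\varepsilon_n)^2.$$

As $U_0=0$ and $\sum\varepsilon_n\le c\|r_0\|$, this proves (11). ∎

We now state the main result.

**Theorem 3.1.** *Assume (5) with $q=1$, and let $S\neq\emptyset$. Let $\lambda>0$ be arbitrary and put*

$$\bar\alpha=\begin{cases}\tau,&\lambda\tau\le1,\\[2pt] \dfrac2\lambda-\dfrac1{\lambda^2\tau},&\lambda\tau\ge1.\end{cases}$$

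*(a) If $0<\alpha_n\le\bar\alpha$, then for all $x_0\in\mathbb R^d$, $x^*\in S$ and $n\ge0$,*

$$\|x_n-x^*\|^2+\sum_{k<n}\alpha_k(\bar\alpha-\alpha_k)\|R(x_k)\|^2\le4c^4\|x_0-x^*\|^2.\tag{12}$$

*If also $\sum\alpha_n(\bar\alpha-\alpha_n)=\infty$, then $x_n$ converges to a point $x_\infty\in S$.*

*(b) Fix steps with $0<M\le\alpha_n\le N<\bar\alpha$. The following are equivalent, and both hold if $R$ is piecewise affine.*

- *(i) For each bounded set $W$ there is $b>0$ with $\operatorname{dist}(x,S)\le b\|R(x)\|$ on $W$.*
- *(ii) For each bounded set $W$ there are $C>0$ and $\rho\in(0,1)$ with $\|x_n-x_\infty\|\le C\rho^n\operatorname{dist}(x_0,S)$ for all $x_0\in W$ and $n\ge0$.*

**Proof.** (a) Put $e_n=x_n-x^*$ and let $u\in K$. Using $G_n(x^*)\ge0$, then (9) with $\sigma_{x^*}(u)\ge\sigma_{x^*}(x^*)$, we get

$$\begin{aligned}G_n(u)+\langle r_n,u-x^*\rangle&\ge\sigma_{x_n}(u)-\sigma_{x_n}(x^*)\\&\ge\tfrac1\tau\big(\langle e_n,u-x^*\rangle-\|e_n\|\|u-x^*\|\big)\ge-\tfrac1{2\tau}\|x_n-u\|^2.\end{aligned}$$

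Completing the square gives

$$2\langle r_n,e_n\rangle\ge\tau\|r_n\|^2-\tfrac1\tau\|x_n-\tau r_n-u\|^2-2G_n(u).\tag{13}$$

We claim that there are $\delta_n\ge0$ with

$$2\langle r_n,e_n\rangle\ge\bar\alpha\|r_n\|^2-\delta_n,\qquad\sum\alpha_n\delta_n\le2c^4\|e_0\|^2.\tag{14}$$

If $\lambda\tau\ge1$, take $u=w_n$ in (13) and $\delta_n=0$.

If $\lambda\tau<1$, Lemma 3.1 applies. Take

$$u=(1-\lambda\tau)y_n+\lambda\tau w_n=x_n-\tau r_n-(1-\lambda\tau)\pi_nr_0/\lambda.$$

Then $G_n(u)\le B_n$, so the first part of (14) holds with $\delta_n=2B_n+\pi_n\|r_0\|^2/(\tau\lambda^2)$. By (11), $\sum\lambda\alpha_n\pi_n\le1$ and $\|r_0\|\le c\lambda\|e_0\|$,

$$\sum\alpha_n\delta_n\le\Big(c^2+\frac1{\lambda\tau}\Big)\frac{\|r_0\|^2}{\lambda^2}\le2c^4\|e_0\|^2.$$

This proves the claim.

Expanding $\|e_n-\alpha_nr_n\|^2$ and using (14), we find

$$\|e_{n+1}\|^2\le\|e_n\|^2-\alpha_n(\bar\alpha-\alpha_n)\|r_n\|^2+\alpha_n\delta_n.$$

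Summation gives (12). Since the errors $\alpha_n\delta_n$ are summable, $\|x_n-x^*\|$ converges for every $x^*\in S$. If $\sum\alpha_n(\bar\alpha-\alpha_n)=\infty$, then $\liminf\|r_n\|=0$, so some cluster point $x_\infty$ lies in $S$. Taking $x^*=x_\infty$ proves convergence.

(b) Assume (i) and put $d_n=\operatorname{dist}(x_n,S)$. By (12), all sequences starting in $W$ stay in one bounded set. Let $b$ be its error bound constant. Apply (12) to the sequence restarted at $x_m$, with $x^*$ a nearest solution to $x_m$. This gives $\|x_m-x_\infty\|\le(1+2c^2)d_m$ and

$$T_m:=\sum_{k\ge m}d_k^2\le Qd_m^2,\qquad Q=1+\frac{4c^4b^2}{M(\bar\alpha-N)}.$$

Therefore $T_{m+1}=T_m-d_m^2\le(1-1/Q)T_m$. It follows that $d_m^2\le Q(1-1/Q)^md_0^2$, which proves (ii).

Assume (ii), and choose $n$ with $C\rho^n\le1/2$. Then $d_0\le\|x_0-x_n\|+d_0/2$. Since $\|r_{k+1}\|\le(1+c\lambda N)\|r_k\|$, we obtain $d_0\le2nN(1+c\lambda N)^n\|R(x_0)\|$ on $W$. This is (i).

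Finally, let $R$ be piecewise affine. Theorem 2.1 gives (i) where $\|R(x)\|\le\varepsilon$. At the other points of $W$, it follows from the boundedness of $\operatorname{dist}(\cdot,S)$ on $W$. ∎

When $q<1$, solvability is automatic and the rate is explicit.

**Theorem 3.2.** *Assume (5) with $q\in(0,1)$. Then (1) has a unique solution $x^*$. Let $\lambda>0$, $0<\alpha_n\le\min\{\tau,1/\lambda\}$ and $\sum\alpha_n=\infty$. Put*

$$\rho_n=\max\Big\{\sqrt{1-\alpha_n\lambda},\ 1-\frac{(1-q)\alpha_n}\tau\Big\},\qquad\nu=\min\Big\{\frac\lambda2,\frac{1-q}\tau\Big\}.$$

*Then $\rho_n\le1-\nu\alpha_n$ and*

$$\|x_n-x^*\|\le\frac{1+2c/q}{\nu}\,\|R(x_0)\|\prod_{k<n}\rho_k.$$

**Proof.** The bound on $\rho_n$ follows from $\sqrt{1-t}\le1-t/2$. Let $\Pi_n=\prod_{k<n}\rho_k$. Then $\Pi_n\to0$, $\Pi_n\ge\sqrt{\pi_n}$ and $\Pi_{n+1}\ge q\Pi_n>0$.

By (10) and the triangle inequality in $\mathbb R^2$, we have $\sqrt{V_{n+1}}\le\rho_n\sqrt{V_n}+\varepsilon_n$. Also $\pi_n-\pi_{n+1}\le2\sqrt{\pi_n}(\sqrt{\pi_n}-\sqrt{\pi_{n+1}})$. Thus

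$$\frac{\sqrt{V_{n+1}}}{\Pi_{n+1}}\le\frac{\sqrt{V_n}}{\Pi_n}+\frac{2c}q\|r_0\|\big(\sqrt{\pi_n}-\sqrt{\pi_{n+1}}\big).$$

Summing gives

$$\|r_n\|\le\sqrt{V_n}+\pi_n\|r_0\|\le(1+2c/q)\|r_0\|\Pi_n.$$

Since $\nu\alpha_k\Pi_k\le\Pi_k-\Pi_{k+1}$, it follows that

$$\sum_{k\ge n}\|x_{k+1}-x_k\|\le\nu^{-1}(1+2c/q)\|r_0\|\Pi_n.$$

So $x_n$ converges with the stated estimate, and the limit is a zero of $R$.

For uniqueness, let $x,y\in S$. Then (9) with $u=x$ and $v=y$ gives $0\ge-\sigma_x(y)-\sigma_y(x)\ge(1-q)\|x-y\|^2/\tau$. ∎

**Corollary 3.1.** *Under the assumptions of Lemma 2.2(a), let $\lambda>0$ and $0<M\le\alpha_n\le N$, where $N<\tau^*$ and $N\lambda\le1$. Then (2) converges linearly to the unique solution. For a constant step $\alpha$,*

$$\|x_n-x^*\|=O(\rho^n),\qquad\rho=\max\{q(\alpha),\sqrt{1-\alpha\lambda}\}.$$

**Proof.** Apply Theorem 3.2 with $\tau=N$, or with $\tau=\alpha$ for a constant step. ∎

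**Remark 3.1.** Conditions (4) imply $0<\eta<\gamma-\kappa$. Because $(2L+\kappa+\lambda)^2\ge\max\{4L^2,8L\lambda\}$, they also imply $N<\frac14\min\{\tau^*,1/\lambda\}$. Corollary 3.1 therefore covers every case of [4, Theorem 3.1]. For $(L,\gamma,\kappa,\lambda)=(2.2,2,1,2)$, the optimized factor of [4, Remark 3.1] exceeds $0.9999$. Corollary 3.1 with $\alpha=0.3$ gives a factor below $0.79$.

**Example 3.1 (sharpness).** Identify $\mathbb R^2$ with $\mathbb C$. In each case below $S=\{0\}$, and we take $x_0\ne0$.

(a) Let $\Phi\equiv\{0\}$ and $f(x)=(1-\mathrm i)x/\tau$. Then (5) holds with $q=1$, and

$$|x_{n+1}|^2=\big(1-2\alpha_n(\tau-\alpha_n)/\tau^2\big)|x_n|^2.$$

Every constant step $\alpha\ge\tau$ fails. For steps in $(0,\tau]$ the factors lie in $[1/2,1]$, so $x_n\to0$ exactly when $\sum\alpha_n(\tau-\alpha_n)=\infty$. Thus, for $\lambda\tau\le1$, the bound $\bar\alpha$ cannot be increased and the series condition is necessary.

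(b) Let $\Phi\equiv\mathbb C$. Then $x_{n+1}=(1-\alpha_n\lambda)x_n$, so constant steps must also satisfy $\alpha<2/\lambda$. Since $\bar\alpha\ge\frac34\min\{\tau,2/\lambda\}$, the bound $\bar\alpha$ is always within a factor $4/3$ of the best possible one.

(c) Let $\omega=\gamma+\mathrm i\sqrt{L^2-\gamma^2}$ and write $1-\alpha\omega=|1-\alpha\omega|\zeta$ with $|\zeta|=1$. For $f(x)=\omega x$, $\Phi(x)=\{\kappa\zeta x\}$ and constant step $\alpha$, we get $|x_n|=q(\alpha)^n|x_0|$ for every $\lambda$. Hence $\tau^*$ is optimal in Corollary 3.1. The factor $\rho$ there is the exact worst-case factor whenever $1-q(\alpha)^2\le\alpha\lambda\le1$.

We now drop (5). Consider the operator

$$\mathcal A(x)=\partial\sigma_x(x)=f(x)-\operatorname*{argmin}_{y\in\Phi(x)}\langle x,y\rangle.$$

It does not depend on $\lambda$, and its zeros form $S$. Write $t_n=\sum_{k<n}\alpha_k$.

**Theorem 3.3.** *Let $f$ be $L$-Lipschitz and let (3) hold with any $\kappa\ge0$. For $x^*\in S$ and $\mu>0$, the following are equivalent.*

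*(a) For each $\mu'\in(0,\mu)$ there is $C$ such that every locally Lipschitz solution of $\dot\xi\in-\mathcal A(\xi)$ with $\xi(0)\in\operatorname{dom}\mathcal A$ satisfies*

$$\|\xi(t)-x^*\|\le Ce^{-\mu't}\|\xi(0)-x^*\|\quad\forall t\ge0.$$

*(b) For each $\mu'\in(0,\mu)$ there are $C$ and $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all steps $0<\alpha_n\le1/\lambda$ and all $x_0$,*

$$\|x_n-x^*\|\le Ce^{-\mu't_n}\|x_0-x^*\|\quad\forall n\ge0.$$

**Proof.** By (8), $\Psi$ is $\ell$-Lipschitz for $\mathsf D$, with $\ell=L+\kappa$. Take $\lambda\ge\max\{1,2\ell\}$ and put $e_n=x_n-x^*$. Each iterate depends on finitely many steps, so we may assume $t_n\to\infty$. The constants $C_1,C_2,C_3$ below depend only on $\ell$, and $C_T,C_T'$ only on $\ell$ and $T$.

*Step 1: the inclusion is well posed.* If $a\in\partial\sigma_x(u)$ and $b\in\partial\sigma_y(v)$, the subgradient inequalities and Lemma 2.1 give

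$$\langle a-b,u-v\rangle\ge-\ell\|x-y\|\|u-v\|.\tag{15}$$

Thus $\mathcal A+\ell I$ is monotone. For any $z$, the mapping $x\mapsto z-P_{\Psi(x)}(\lambda z)/\lambda$ is a contraction. Its fixed point $\xi_0$ satisfies

$$a:=\lambda(z-\xi_0)=P_{\Psi(\xi_0)}(\lambda z)\in\mathcal A(\xi_0),\qquad\|a-R(z)\|\le\frac\ell\lambda\|a\|\le\frac{\|a\|}2.\tag{16}$$

So $\mathcal A+\lambda I$ is onto, and $\mathcal A+\ell I$ is maximal by Minty's theorem. Theorem 2.2 therefore applies. Conversely, (16) holds for any $a\in\mathcal A(\xi_0)$ if we set $z=\xi_0+a/\lambda$.

*Step 2: a residual bound independent of $\lambda$.* For any nonempty closed convex $Z$, the mapping $x\mapsto x-\alpha_nP_Z(\lambda x)$ is nonexpansive. Use this with $Z=\Psi(x^*)$ at the points $x_n,x^*$, and with $Z=\Psi(x_n)$ at the points $x_n,x_{n+1}$. The second choice gives $\|P_{\Psi(x_n)}(\lambda x_{n+1})\|\le\|r_n\|$. Since $\Psi$ is $\ell$-Lipschitz, we obtain

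$$\|e_{n+1}\|\le(1+\ell\alpha_n)\|e_n\|,\qquad\|r_{n+1}\|\le(1+\ell\alpha_n)\|r_n\|.\tag{17}$$

Let $\varphi=\varphi_{\Psi(x^*),\lambda}$ be the function from the proof of Lemma 2.1, and put $g_n=\nabla\varphi(x_n)$. Then $\varphi\ge0=\varphi(x^*)$ and $\|g_n-r_n\|\le\ell\|e_n\|$. Since $\nabla\varphi$ is $\lambda$-Lipschitz and $\alpha_n\lambda\le1$,

$$\varphi(x_{n+1})\le\varphi(x_n)-\alpha_n\langle g_n,r_n\rangle+\tfrac{\alpha_n}2\|r_n\|^2.$$

Inserting $\varphi(x_n)\le\langle g_n,e_n\rangle$ gives the first inequality below, and completing the square gives the second:

$$\begin{aligned}2\alpha_n\varphi(x_{n+1})&\le\|e_n\|^2-\|e_{n+1}\|^2+2\ell\alpha_n\|e_n\|\|e_{n+1}\|,\\ \alpha_n\|g_n\|^2&\le2\varphi(x_n)-2\varphi(x_{n+1})+\ell^2\alpha_n\|e_n\|^2.\end{aligned}$$

Sum the first over the indices with $t_n<1$. The steps involved total between $1$ and $2$. By (17), some $j$ with $t_j<2$ therefore has $\varphi(x_j)\le C_1\|e_0\|^2$. Now sum the second over $t_j\le t_n<t_j+1$. Since $\|r_n\|\le\|g_n\|+\ell\|e_n\|$, we obtain an index $m$ with

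$$t_m<3,\qquad\|r_m\|\le C_2\|e_0\|.\tag{18}$$

*Step 3: comparison with the inclusion.* Let $X$ be the piecewise affine curve with $X(t_n)=x_n$. Let $\xi$ solve the inclusion, let $a\in\mathcal A(\xi(0))$, and put $H=e^{\ell T}(\|r_0\|+\|a\|)$ for a given $T>0$.

For almost every $t\in(t_n,t_{n+1})\cap[0,T]$, Theorem 2.2 and (17) give $\|r_n\|+\|\dot\xi\|\le H$. Also $X(t)$ lies on the segment $[x_n,w_n]$, whose length is at most $H/\lambda$. By (6) and (15),

$$\begin{aligned}\tfrac12\tfrac d{dt}\|X-\xi\|^2&=-\langle r_n+\dot\xi,w_n-\xi\rangle-\langle r_n+\dot\xi,X-w_n\rangle\\&\le\ell(\|X-\xi\|+H/\lambda)^2+H^2/\lambda\\&\le2\ell\|X-\xi\|^2+2H^2/\lambda.\end{aligned}$$

Gronwall's inequality yields

$$\max_{[0,T]}\|X-\xi\|\le C_T\Big(\|x_0-\xi(0)\|+\frac{\|r_0\|+\|a\|}{\sqrt\lambda}\Big).\tag{19}$$

*Step 4: (b) implies (a).* Given $\xi$ and $a\in\mathcal A(\xi(0))$, take $x_0=\xi(0)+a/\lambda$ and $\alpha_n=1/\lambda$. By (16), $\|r_0\|\le2\|a\|$. By (19), $X\to\xi$ locally uniformly as $\lambda\to\infty$. The estimate in (b) passes to the limit.

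*Step 5: (a) implies (b).* Choose $\mu''\in(\mu',\mu)$, and let $C$ be its constant in (a). With $m$ from (18), define $\xi_0$ and $a$ by (16) for $z=x_m$. Then

$$\|a\|\le2C_2\|e_0\|,\qquad\|x_m-\xi_0\|=\|a\|/\lambda,\qquad\|\xi_0-x^*\|\le C_3\|e_0\|.$$

For $T\ge3$, let $k$ be the first index with $t_k\ge T$. Then $k>m$ and $t_k\le T+1$. Apply (19) on $[0,T+1]$ to the sequence restarted at $x_m$ and the trajectory starting at $\xi_0$. This gives

$$\|e_k\|\le\big(CC_3e^{-\mu''(T-3)}+C_T'\lambda^{-1/2}\big)\|e_0\|.$$

Choose first $T$ and then $\lambda_0$ so that the bracket is at most $e^{-\mu'(T+1)}$ for all $\lambda\ge\lambda_0$. Then $\|e_k\|\le e^{-\mu't_k}\|e_0\|$. Repeat the argument from $x_k$, and use (17) between successive restarts. This proves (b) with constant $e^{(\ell+\mu')(T+1)}$. ∎

**Example 3.2.** Examples 3.1 and 3.2 of [4] use $f(x)=A_jx$ and $\Phi=\Phi_j$, where

$$A_1=\begin{pmatrix}3.2&2\\-0.6&1\end{pmatrix},\quad\Phi_1(x)=\prod_i[-|x_i|,|x_i|],$$

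$$A_2=\begin{pmatrix}3&4\\-0.2&1.2\end{pmatrix},\quad\Phi_2(x)=\prod_i\operatorname{conv}\{0,x_i\}.$$

In both cases the least constant in (3) is $\kappa=1$, and the eigenvalues are $2$ and $2.2$. These eigenvalues are used in [4] as $\gamma$ and $L$, but the matrices are not symmetric. The last diagonal entry of $A_1$ forces $\gamma\le1$, and the symmetric part of $A_2$ has determinant $-0.01$. So neither example satisfies the hypotheses of [4].

Theorem 3.3 covers both. Direct minimization gives $\mathcal A(x)=(A_1+I)x$ and $\mathcal A(x)=A_2x$, respectively. Hence statement (b) holds with $x^*=0$, and with $\mu=3$ and $\mu=2$, respectively.

## 4. Applications

Both models in [4] have the following form. Given charges $x$, the users choose a flow $y(x)$ in a closed convex set $Y$ such that

$$\langle F(y(x))+E^{T}x,\ y'-y(x)\rangle\ge0\quad\forall y'\in Y.\tag{20}$$

The regulator wants $Ey(x)$ to lie in a box with sides $[a_i(x_i),b_i(x_i)]$. This leads to (1) with $f(x)=-Ey(x)$ and $\Phi(x)=-\prod_i[a_i(x_i),b_i(x_i)]$.

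Suppose that (20) is solvable for each $x$ and that, for some $\beta>0$,

$$\langle F(y)-F(y'),y-y'\rangle\ge\beta\|E(y-y')\|^2\quad\forall y,y'\in Y.\tag{21}$$

Adding the inequalities (20) for $x$ and $x'$ gives $\langle f(x)-f(x'),x-x'\rangle\ge\beta\|f(x)-f(x')\|^2$. Thus $f$ is single-valued and $\beta$-cocoercive.

### 4.1. Traffic assignment problems

Here $Y$ is the polytope of feasible link flows, $F$ is the continuous link cost, and $E$ selects the tolled links. The target is $x+\Omega$ for a fixed box $\Omega$. Since $f$ is bounded, it is not strongly monotone, so [4, Theorem 3.1] does not apply.

Assume, as in [4], that $F$ is strongly monotone on $Y$, with modulus $\beta$. This is a restriction for quartic link costs, whose slope vanishes at zero flow. Then (21) holds, and

$$\Psi(x)-\Big(1+\frac1{2\beta}\Big)x=f(x)-\frac x{2\beta}+\Omega.$$

By (8), condition (5) holds with $\tau=2\beta/(1+2\beta)$ and $q=1/(1+2\beta)$. Theorem 3.2 gives a unique equilibrium toll. It also gives linear convergence for every $\lambda>0$ and every constant step $0<\alpha\le\min\{\tau,1/\lambda\}$.

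### 4.2. Network equilibrium control problems

In the affine market model of [4], $Y$ is the nonnegative orthant of shipments, and $Ey$ lists the supplies and demands. The operator $F$ is affine with matrix $D_1+E^TD_2E$, where $D_1\succ0$ and $D_2\succeq I$ are diagonal. Hence (21) holds with $\beta=1$. Problem (20) is a positive definite linear complementarity problem, so $y(x)$ exists, is unique and is piecewise affine.

Total supply equals total demand, so $E^T$ has a nontrivial kernel. The mapping $f$ is constant along this kernel and is therefore not strongly monotone.

The lower bounds $a_i$ are constant and the upper bounds are $x_i+H_i$, so the target changes shape. We set $b_i(x_i)=\max\{a_i,x_i+H_i\}$, which modifies the target only where it would otherwise be empty. Lemma 2.2(b) then gives (5) with $\tau=q=1$. Each coordinate $R_i(x)$ is the median of $f_i(x)+a_i$, $\lambda x_i$ and $f_i(x)+b_i(x_i)$, so $R$ is piecewise affine.

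Suppose that a solution exists, as is assumed in [4]. By Theorem 3.1, algorithm (2) converges linearly from every starting point, for every $\lambda>0$ and every constant step $0<\alpha<\bar\alpha$. In particular, it does so whenever $\lambda\le1$ and $\alpha<1$.

This range contains all three parameter pairs tested for this model in [4], including $(\alpha,\lambda)=(0.1,0.2)$, for which nonconvergence was reported. Nonconvergence cannot occur for the exact iteration on a solvable instance of the model above. The experiments in [4] solve (20) inexactly, and we have not reproduced them.

## 5. Conclusion

For solvable problems satisfying (5), the projection algorithm converges for every $\lambda>0$ with the steps of Theorem 3.1. Strong monotonicity, uniqueness and a small constant $\kappa$ are not needed. For Lipschitz data and steps at most $1/\lambda$, global linear convergence that is uniform for large $\lambda$ is decided by the inclusion $\dot\xi\in-\mathcal A(\xi)$.

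Two quantities are not determined here: the exact step limit when $\lambda\tau>1$, which we locate within a factor $4/3$, and the exact worst-case factor in Corollary 3.1 when $\alpha\lambda<1-q(\alpha)^2$.
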